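# A Finite-Sample Lower Bound on the Generalization Error of Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** We prove that Fukumizu's asymptotic formula for the generalization error of the maximum likelihood estimator in a linear neural network is a lower bound at finite sample size. We assume isotropic Gaussian noise, a realizable target, fewer hidden units than outputs, no more outputs than inputs, and at least as many data as inputs. The input distribution need only have finite second moments and give no mass to hyperplanes through the origin. Under these assumptions the error strictly exceeds the value predicted by counting parameters, for every target. With further moment conditions, the remainder of the asymptotic formula is $O(N^{-2})$. The lower bound can fail when outputs outnumber inputs.

## I. INTRODUCTION

In a regular statistical model, the generalization error of the maximum likelihood estimator (MLE) is asymptotically determined by the number of parameters. Fukumizu [1] showed that a linear neural network (LNN) does worse when the target is zero, and later found the asymptotic error for targets of every rank [2]. These results fix the target and let the sample size $N$ tend to infinity. The experiments in [1] show that the limit can be inaccurate for a target with small weights, even when $N$ is large.

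Later work treats such targets in other limits: singular values of order $N^{-1/2}$ as $N\to\infty$ [3], or signals of fixed rank in large matrices [4], [5]. For finite samples with fixed inputs, there are upper bounds on the in-sample error [6] and exact formulas for the degrees of freedom [7]. For unconstrained least squares, Mourtada [8] gives a lower bound that is independent of the input distribution. There the error does not depend on the target. In an LNN it does, and the MLE is biased.

This paper shows that the formula of [1], [2] is a lower bound for each individual target, sample size and input distribution, under the assumptions of Section II.A. The bound includes an explicit positive correction for almost overrealizable targets. To our knowledge, no such bound was known. We also give a two-sided estimate which, under moment conditions, improves the remainder from $O(N^{-3/2})$ to $O(N^{-2})$. Finally, we show that the restriction on the number of outputs cannot be dropped.

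## II. STATISTICAL PRELIMINARIES

### A. Linear neural networks

An LNN with $L$ inputs, $H$ hidden units and $M$ outputs computes $\mathbf x\mapsto BA\mathbf x$. Except in Section IV, we assume
$$1\le H<M\le L\le N .$$
The case $H=M$ is ordinary linear regression. The data are $N$ independent pairs $(\mathbf x,\mathbf y)$, where $\mathbf y-C_0\mathbf x$ is $N(0,\sigma^2I_M)$ and independent of $\mathbf x$. The target $C_0$ has rank $r\le H$, and is called *overrealizable* if $r<H$.

The input distribution has a finite second moment matrix $\Sigma=E[\mathbf x\mathbf x^T]$ and gives no mass to any hyperplane through the origin. The $N\times L$ input matrix $X$ then has rank $L$ almost surely. We write $Y$ for the $N\times M$ output matrix.

The MLE $\hat B\hat A$ minimizes the sum of squared errors, and its generalization error is
$$E_{gen}=E\|(\hat B\hat A-C_0)\Sigma^{1/2}\|^2 .$$
Here $\|\cdot\|$ is the Frobenius norm, and $\|\cdot\|_{op}$ will denote the operator norm. Put
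$$G=N^{-1}\Sigma^{-1/2}X^TX\Sigma^{-1/2},$$
so that $EG=I$. The strength of the target is measured by the nonzero eigenvalues $\gamma_1\ge\dots\ge\gamma_r$ of $NC_0\Sigma C_0^T/\sigma^2$.

### B. Generalization error – asymptotic theory –

We abbreviate
$$m=L-r,\qquad n=M-r,\qquad j=M-H,\qquad \kappa=L+M-r .$$
Thus $1\le j\le n\le m$. Let $\lambda_1(W)\ge\lambda_2(W)\ge\cdots$ denote the eigenvalues of $WW^T$. For an $n\times m$ standard Gaussian matrix $D$, define
$$F_r=E\sum_{i>H-r}\lambda_i(D),\qquad S_r=LM-F_r=r(L+M-r)+E\sum_{i\le H-r}\lambda_i(D).\tag{1}$$
The result of [1] for $r=0$, and of [2] for general $r$, is
$$E_{gen}=\frac{\sigma^2}{N}S_r+O(N^{-3/2})\tag{2}$$
for a fixed target. The constant $S_H=H(L+M-H)$ is the number of free parameters. Our proofs do not use eq.(2).

### C. Reduction to a Gaussian matrix

Let $\Theta$ be the $M\times L$ diagonal matrix with entries $\sqrt{\xi_1}\ge\sqrt{\xi_2}\ge\dots\ge0$. Let $W=\Theta+Z$ with $Z$ standard Gaussian. Denote by $P$ the projector onto the $H$ leading eigenvectors of $WW^T$, and put $Q=I-P$. The error in the $k$th column is
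$$\mathcal E_k=E\|(PW-\Theta)e_k\|^2 .$$
If $\Theta$ has rank $r$, the columns $k>r$ have a common error, denoted by $\mathcal E_0$.

By changing input coordinates and rotating the outputs, we may assume that $\Sigma=I$ and that $C=\sqrt N C_0/\sigma$ is diagonal with $C_{aa}=\sqrt{\gamma_a}$ for $a\le r$. Let $G_1$ be the upper left $r\times r$ block of $G$. Given $X$, choose a square matrix $R$ such that
$$RR^T=G,\qquad R^TC^TCR=\mathrm{diag}(\xi_1,\dots,\xi_r,0,\dots,0).$$
Then there is an orthogonal $r\times r$ matrix $U$ such that, for $a\le r$,
$$R_{ak}=U_{ak}\sqrt{\xi_k/\gamma_a}\quad(k\le r),\qquad R_{ak}=0\quad(k>r).\tag{3}$$

**Proposition 1.** *Put $\rho_k=\sum_aU_{ak}^2\gamma_a/\xi_k$ for $1\le k\le r$, and $\rho_0=\mathrm{tr}\,G^{-1}-\mathrm{tr}\,G_1^{-1}$. Then $\sum_{k=1}^r\rho_k=\mathrm{tr}\,G_1^{-1}$, and*
$$\frac N{\sigma^2}E_{gen}=E_X\Big[\sum_{k=1}^r\rho_k\mathcal E_k+\rho_0\mathcal E_0\Big].\tag{4}$$
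*This also holds for $M>L$, provided $H<L$.*

*Proof.* The columns of $XR^{-T}/\sqrt N$ are orthonormal. Given $X$, the matrix $W'=Y^TXR^{-T}/(\sigma\sqrt N)$ is therefore $CR$ plus standard Gaussian noise. Least squares makes $\sqrt N\hat B\hat AR/\sigma$ the best rank $H$ approximation of $W'$ (cf. [9]). Since $CR=\mathrm{diag}(U,I)\Theta$, the left side of eq.(4) equals $E\|(PW-\Theta)R^{-1}\|^2$.

Changing the sign of column $k$, and also of row $k$ if $k\le r$, preserves the conditional law of $W$. Hence the conditional mean of $(PW-\Theta)^T(PW-\Theta)$ is diagonal. By eq.(3), row $k\le r$ of $R^{-1}$ has squared norm $\rho_k$. These squared norms sum to $\mathrm{tr}\,G_1^{-1}$, while $\|R^{-1}\|^2=\mathrm{tr}\,G^{-1}$. ∎

Eq.(4) shows where the difficulty lies. A strong signal has $\mathcal E_k\approx M$, but a weak one can have a much smaller error. The inputs determine both the signal strengths and the weights $\rho_k$, so they may put large weights on small errors.

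## III. GENERALIZATION ERROR AT FINITE SAMPLE SIZE

### A. General results

**Theorem 1.** *Under the assumptions of Section II.A,*
$$E_{gen}\ \ge\ \frac{\sigma^2}{N}\Big\{S_r+\frac{F_r}{16}\sum_{a=1}^r\frac1{\gamma_a+L+M-r}\Big\}.\tag{5}$$
*Moreover, $S_0>S_1>\dots>S_H$. In particular, every target of rank at most $H$ satisfies*
$$E_{gen}>\frac{\sigma^2}N\,H(L+M-H).\tag{6}$$

The next theorem gives an estimate on both sides. Define
$$\bar S=M\,E\,\mathrm{tr}\,G_1^{-1}+\frac{S_r-Mr}{L-r}\,E\big[\mathrm{tr}\,G^{-1}-\mathrm{tr}\,G_1^{-1}\big].$$

**Theorem 2.** *Assume in addition that $E\|G^{-1}\|_{op}^2<\infty$. If $r=0$, then $E_{gen}=\sigma^2\bar S/N$. If $r\ge1$, then*
$$\Big|\frac N{\sigma^2}E_{gen}-\bar S\Big|\le\frac{K}{\gamma_r}\,E\|G^{-1}\|_{op}^2,\tag{7}$$
*where $K$ depends only on $L$ and $M$.*

*If the target, the noise level and the input distribution are fixed, $E\|\mathbf x\|^8<\infty$, and $\limsup_N E\|G^{-1}\|_{op}^2<\infty$, then*
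$$E_{gen}=\frac{\sigma^2}NS_r+O(N^{-2}).\tag{8}$$

Centered Gaussian inputs satisfy the conditions for eq.(8). For them, the mean of the inverse Wishart distribution gives, when $N>L+1$,
$$\frac{\bar S}N=\frac{Mr}{N-r-1}+\frac{(N-1)(S_r-Mr)}{(N-r-1)(N-L-1)}.$$
By eq.(8), the constant $S_r$ in eq.(5) cannot be increased. By eq.(5), the remainder in eq.(8) is positive and of exact order $N^{-2}$ when $r\ge1$.

### B. The expected residual

Let $\tau(W)=\|QW\|^2$ be the squared distance from $W$ to the matrices of rank at most $H$. The function $\phi(\Theta)=E\tau(\Theta+Z)$ is a Gaussian convolution, so it is entire in the entries of $\Theta$. It is invariant under orthogonal transformations on both sides. Hence $\phi(\Theta)=\Phi(\xi_1,\dots,\xi_M)$ for a smooth function $\Phi$ of the eigenvalues of $\Theta\Theta^T$. We write $F=F_r$.

The bound $\Phi\le F$ for signals of rank $r$ is the interlacing comparison used in tests of dimensionality [10]. We need a quantitative version.

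**Lemma 1.** *If $\xi_k=0$ for $k>r$, then*
$$\Phi(\xi)\le F\Big(1-\sum_{k=1}^r\frac1{\xi_k+\kappa}\Big).$$

*Proof.* The case $r=0$ is the definition of $F$. Otherwise, let $W_1$ consist of the first $r$ rows of $W$, and put $J=(W_1W_1^T)^{1/2}$. Choose an orthogonal matrix $O$, depending only on $W_1$, such that
$$WO=\begin{pmatrix}J&0\\ \Xi&D\end{pmatrix}.\tag{9}$$
Then $W_1,\Xi,D$ are independent, and $\Xi,D$ are standard Gaussian. Put
$$\Psi=(I+\Xi J^{-2}\Xi^T)^{-1/2},\qquad V=\Psi(-\Xi J^{-1},\ I_n).$$
The rows of $V$ are orthonormal, and $VWO=(0,\Psi D)$.

Let $D'$ be the residual of the best rank $H-r$ approximation of $D$. The matrix
$$WO-V^T(0,\Psi D')=(I-V^TV)WO+V^T(0,\Psi(D-D'))$$
has rank at most $H$. Thus $\tau(W)\le\|\Psi D'\|^2$. Rotation invariance gives $E[D'D'^T]=(F/n)I$, so
$$\Phi\le(F/n)\,E\,\mathrm{tr}\,\Psi^2.\tag{10}$$

Let $\Pi_k$ project onto the orthogonal complement of the first $k$ rows of the $r\times\kappa$ matrix $(W_1,\Xi^T)$. The lower right $n\times n$ block of $\Pi_r$ is $I-\Xi(J^2+\Xi^T\Xi)^{-1}\Xi^T=\Psi^2$.

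For $v\sim N(\theta,I_p)$, the Poisson representation of the noncentral chi-square law shows that $E[vv^T/\|v\|^2]$ has eigenvalue $E\frac{1+2\ell}{p+2\ell}$ along $\theta$ and $E\frac1{p+2\ell}$ on $\theta^\perp$. Here $\ell$ is Poisson with mean $\|\theta\|^2/2$. Both eigenvalues are at least $1/(p+\|\theta\|^2)$. Apply this to the $k$th row, projected by $\Pi_{k-1}$. We obtain
$$E[\Pi_k\mid\Pi_{k-1}]\preceq\Big(1-\frac1{\kappa-k+1+\xi_k}\Big)\Pi_{k-1}.$$

Put $u_k=\sum_{l\le k}(\xi_l+\kappa)^{-1}$. Since the $\xi_l$ are nonincreasing, $1-u_{k-1}\ge(\kappa-k+1+\xi_k)/(\kappa+\xi_k)$. Induction now gives $E\Pi_k\preceq(1-u_k)I$, and eq.(10) completes the proof. ∎

**Lemma 2.** *Put $t_k=\partial\Phi/\partial\xi_k$. If $\xi_1\ge\dots\ge\xi_M\ge0$, then $0\le t_1\le\dots\le t_M$.*

Nonnegativity also follows from Matsuda's monotonicity theorem [11], which is proved by coupling singular value processes. To obtain the ordering, we couple tail sums of eigenvalues, with the covariance used for flows of branching processes [12].

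*Proof.* We use the following facts [13], [14]. Consider an $M\times L$ Brownian matrix, $L\ge M$, whose squared singular values $\lambda_i$ are initially distinct and positive. They never collide, and they solve
$$d\lambda_i=2\sqrt{\lambda_i}\,d\beta_i+\Big(L+\sum_{l\ne i}\frac{\lambda_i+\lambda_l}{\lambda_i-\lambda_l}\Big)ds\tag{11}$$
with independent Brownian motions $\beta_i$. This system has a pathwise unique nonnegative strong solution for all time.

Put $T_k=\sum_{i\ge k}\lambda_i$. Then $\Phi(\xi)=ET_{H+1}(1)$ when $\lambda(0)=\xi$. We have $d\langle T_k,T_l\rangle=4\min(T_k,T_l)\,ds$, and the drift of $T_k$ is
$$\mu_k=(M-k+1)L-\sum_{i<k\le l}\frac{\lambda_i+\lambda_l}{\lambda_i-\lambda_l}.$$
Its derivatives are
$$\frac{\partial\mu_k}{\partial\lambda_l}=\sum_{i\ge k}\frac{2\lambda_i}{(\lambda_l-\lambda_i)^2}\quad(l<k),\qquad
\frac{\partial\mu_k}{\partial\lambda_l}=-\sum_{i<k}\frac{2\lambda_i}{(\lambda_i-\lambda_l)^2}\quad(l\ge k).$$
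Each expression is nondecreasing in $l$ on its range, and the first is nonnegative. Also $\partial/\partial T_l=\partial/\partial\lambda_l-\partial/\partial\lambda_{l-1}$, with the last term absent for $l=1$. Therefore
$$\partial\mu_k/\partial T_l\ge0\qquad(l\ne k)\tag{12}$$
on the convex set $\lambda_1>\dots>\lambda_M\ge0$.

Take two initial points, each with distinct positive eigenvalues, such that $T_k(0)\le T_k'(0)$ for all $k$. Consider a diffusion $(T,T')$ with drift $(\mu(T),\mu(T'))$, in which any two of the $2M$ coordinates, with values $u$ and $v$, have covariance rate $4\min(u^+,v^+)$. This covariance matrix is continuous and positive semidefinite. Hence a weak solution exists until a collision or explosion.

Where $T_M\le0$, this coordinate has no noise and has drift at least $L-M+1>0$. It therefore stays nonnegative, and so does $T'_M$. Each marginal thus solves eq.(11), and by uniqueness the coupled process exists for all time.

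Put $\Delta_k=T_k-T_k'$. Since $d\langle\Delta_k\rangle=4|\Delta_k|\,ds$, its local time at zero vanishes [15, Lemma IX.3.3]. Stop both processes when an eigenvalue gap falls to $\varepsilon$ or a trace reaches $1/\varepsilon$. Up to this time the derivatives of $\mu$ are bounded on the segment joining $T$ and $T'$. By eq.(12),
$$1_{\{\Delta_k>0\}}\big(\mu_k(T)-\mu_k(T')\big)\le K_\varepsilon\sum_l\Delta_l^+ .$$
Tanaka's formula and Gronwall's inequality give $E\sum_k\Delta_k^+=0$ for the stopped process. Letting $\varepsilon\to0$, we get $T_k(1)\le T_k'(1)$ for all $k$.

Thus $\Phi$ is nondecreasing in each initial tail sum. This means $t_1\ge0$ and $t_l-t_{l-1}\ge0$. Ties and zeros follow by continuity. ∎

### C. Errors of individual columns

Let $\Theta$ have rank $r$. For $1\le k\le r$, call $\delta_k=(M-\mathcal E_k)^+$ the *saving* in column $k$. The next lemma shows that savings are limited, and that the other columns pay for them with a surplus. Put
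$$b=Mm-F=S_r-Mr,\qquad \bar\delta=\min(j,F,\sqrt F).$$
Since $F\le nm$, we have $b\ge rm$.

**Lemma 3.** *The savings satisfy*

(a) $\displaystyle m\mathcal E_0\ge b+\sum_{k=1}^r\delta_k+\sum_{k=1}^r\frac F{\xi_k+\kappa}$;

(b) $\sum_k\delta_k\le F$ *and* $\delta_k\le\bar\delta$;

(c) $M-\delta_k\ge\xi_k\min(1,\delta_k)$.

*Proof.* The function $\tau$ is locally Lipschitz, with gradient $2QW$ almost everywhere. Hence $\nabla\phi=2E[QW]$. Differentiating the Gaussian density gives Stein's identity
$$h_{lk}:=\tfrac12\,\partial^2\phi/\partial\Theta_{lk}^2=E[Z_{lk}(QW)_{lk}].$$
Put $\nu_k=E\|QWe_k\|^2$, and let $\nu_0$ be its value for $k>r$. Using $W=\Theta+Z$ and $PW-\Theta=Z-QW$, we find, for $1\le k\le r$,
$$\nu_k=\xi_kt_k+\sum_lh_{lk},\qquad M-\mathcal E_k=\nu_k-2\xi_kt_k=\sum_lh_{lk}-\xi_kt_k.\tag{13}$$
Similarly, $M-\mathcal E_0=\nu_0=\sum_lh_{lL}$. Since $\Phi=m\nu_0+\sum_{k=1}^r\nu_k$,
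$$m\mathcal E_0=b+(F-\Phi)+\sum_{k=1}^r\nu_k.\tag{14}$$
Lemma 2 gives $\delta_k\le\nu_k$. Together with Lemma 1, this proves (a) and $\sum_k\delta_k\le F$.

We now bound the $h_{lk}$. From $\tau(W+\varepsilon e_le_k^T)\le\|Q(W+\varepsilon e_le_k^T)\|^2$ we get
$$h_{lk}\le EQ_{ll}\le1.\tag{15}$$
The last column of $\Theta$ is zero, so adding $\varepsilon$ to $\Theta_{lL}$ only increases $\xi_l$ by $\varepsilon^2$. Thus $h_{lL}=t_l$, which gives
$$t_l\le1,\qquad \nu_0=\sum_{l=1}^Mt_l.\tag{16}$$
For $l\ne k$, adding $\varepsilon$ to $\Theta_{lk}$ increases $\xi_k+\xi_l$ by $\varepsilon^2$ and preserves $\xi_k\xi_l$. By Lemma 2,
$$h_{lk}=\frac{\xi_kt_k-\xi_lt_l}{\xi_k-\xi_l}\le\min(t_k,t_l).\tag{17}$$
The inequality extends to ties by continuity.

Eqs.(13) and (15) give $\delta_k\le\mathrm{tr}\,Q=j$. Using also eqs.(16) and (17), we get $\delta_k\le\nu_0+1$. If $\delta_k\ge1$, then $m\ge j\ge\delta_k$ implies
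$$F\ge m\nu_0+\nu_k\ge m(\delta_k-1)+\delta_k\ge\delta_k^2.$$
If $\delta_k<1$, then $\delta_k^2\le\delta_k\le F$. This proves (b).

For (c), we may assume $\delta_k>0$. Eqs.(13), (15) and (17) give
$$\delta_k\le(M-1-\xi_k)t_k+EQ_{kk}.$$
If $\xi_k\le M-1$, then $\delta_k\le M-\xi_k$, as required. Otherwise $\delta_k\le EQ_{kk}$. The orthogonal decomposition $PW-\Theta=PZ-Q\Theta$ then gives $M-\delta_k=\mathcal E_k\ge\xi_kEQ_{kk}\ge\xi_k\delta_k$. ∎

### D. Averaging over the inputs

*Proof of Theorem 1.* For $r<H$, apply Lemma 1 to a network of size $(L-r,M-r,H-r)$, with rank parameter one and $\xi=0$. It gives $F_r\le F_{r+1}\{1-1/(m+n-1)\}$, so $S_r>S_{r+1}$. Since $F>0$, eq.(6) will follow from eq.(5).

*Step 1: reduction to scalar weights.* Put $g_0=m^{-1}\sum_{k>r}G_{kk}$, so that $Eg_0=1$. Let $R_2$ be the lower right $m\times m$ block of $R$. By eq.(3) and the Cauchy–Schwarz inequality,
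$$\rho_0\ge\|R_2^{-1}\|^2\ge m^2/\|R_2\|^2\ge m/g_0.$$
If $r=0$, then $m\mathcal E_0=S_0$, and Jensen's inequality finishes the proof. Assume $r\ge1$.

The matrix $(U_{ak}^2)$ is doubly stochastic. By Birkhoff's theorem, we can draw a random permutation $\pi$ with $\Pr(\pi(a)=k\mid X)=U_{ak}^2$. Put
$$g_a=\xi_{\pi(a)}/\gamma_a,\qquad \eta_a=\delta_{\pi(a)}.$$
Eq.(3) gives $Eg_a=EG_{aa}=1$. Proposition 1 and Lemma 3(a) yield
$$\frac N{\sigma^2}E_{gen}\ge\sum_aE\frac{M-\eta_a}{g_a}+E\frac{b+\sum_a\eta_a}{g_0}+\sum_aE\frac F{g_0(\gamma_ag_a+\kappa)}.\tag{18}$$
The function $1/(uv)$ is convex for $u,v>0$. Hence the last sum is at least $\sum_aF/(\gamma_a+\kappa)$.

*Step 2: the effect of correlation.* If $0<u\le w\le v$ and $\alpha=(\sqrt u+\sqrt v)/2$, then
$$2\alpha\sqrt w-\alpha^2=w-(\sqrt w-\alpha)^2\ge w-\frac{(v-u)^2}{4(\sqrt u+\sqrt v)^2}.\tag{19}$$

Let $d_a$ be the largest $d\in[0,\bar\delta]$ such that
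$$\gamma_a\min(1,d)\le2\sqrt{M(M-d)}.\tag{20}$$
This number is positive and nonrandom. Put
$$y_a=\sqrt{1-d_a/M},\qquad \alpha_a=\sqrt M(1+y_a)/2,\qquad \tilde\eta_a=\min(\eta_a,d_a).$$
We claim that
$$\frac{M-\eta_a}{g_a}+\alpha_a^2g_a\ge2\alpha_a\sqrt{M-\tilde\eta_a}.$$
For $\eta_a\le d_a$, this is the inequality of arithmetic and geometric means. If $\eta_a>d_a$, then $d_a<\bar\delta$, so eq.(20) is an equality at $d_a$. Lemma 3(c) then gives
$$(M-\eta_a)/g_a\ge\gamma_a\min(1,\eta_a)\ge2\sqrt{M(M-d_a)},$$
which proves the claim because $\alpha_a\le\sqrt M$. Taking expectations and using eq.(19), we obtain
$$E\frac{M-\eta_a}{g_a}\ge M-E\tilde\eta_a-\frac{d_a^2}{4M(1+y_a)^2}.\tag{21}$$

Next put $\beta=\min(F,\sum_ad_a)$. By Lemma 3(b), the variable $w=b+\sum_a\tilde\eta_a$ lies in $[b,b+\beta]$. Combining $w/g_0+\alpha^2g_0\ge2\alpha\sqrt w$ with eq.(19) for this interval gives
$$E\frac{b+\sum_a\eta_a}{g_0}\ge b+\sum_aE\tilde\eta_a-\frac{\beta^2}{16b}.\tag{22}$$

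Insert eqs.(21) and (22) in eq.(18). The terms $E\tilde\eta_a$ cancel. Since $Mr+b=S_r$ and $b\ge rm$,
$$\frac N{\sigma^2}E_{gen}\ge S_r+\sum_a\Big\{\frac F{\gamma_a+\kappa}-\frac{d_a^2}{4M(1+y_a)^2}-\frac{\beta d_a}{16rm}\Big\}.\tag{23}$$

*Step 3: comparison of the three terms.* Fix $a$ and drop the subscript. Eq.(20) and the definition of $\bar\delta$ give
$$\gamma d\le2My\max(1,d),\qquad \bar\delta\max(1,\bar\delta)\le F.\tag{24}$$

We also have $d^2m\le2MF$. For $m\le2M$, this follows from $d^2\le F$. For $m>2M$, recall that $F$ is the mean of a sum of $j$ eigenvalues of $DD^T$. The Cauchy–Schwarz and Jensen inequalities, with $n\le M-1$, give
$$F\ge\frac{j^2}{E\,\mathrm{tr}(DD^T)^{-1}}=\frac{j^2(m-n-1)}n\ge\frac{d^2m}{2M}.$$
As $\kappa=M+m$, it follows that
$$d^2(\gamma+\kappa)\le(3+2y)MF.\tag{25}$$

From $\beta\le F$ and $d\le m$ we get $\beta\max(1,d)\le mF$. From $\beta\le r\bar\delta$ and eq.(24) we get $\beta\max(1,d)\le rF$. Moreover, $M\le L\le2\max(r,m)$. Therefore
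$$\beta d(\gamma+\kappa)\le\min(r,m)\,F\,(2My+M+m)\le(3+4y)\,rmF.\tag{26}$$

By eqs.(25) and (26), the two subtracted terms in eq.(23) sum to at most
$$\frac F{\gamma+\kappa}\Big\{\frac{3+2y}{4(1+y)^2}+\frac{3+4y}{16}\Big\}.$$
The function in braces is convex on $[0,1]$, with endpoint values $15/16$ and $3/4$. It is thus at most $15/16$, which proves eq.(5). ∎

### E. Targets with large singular values

*Proof of Theorem 2.* For $r=0$, the identity is eq.(4). Let $r\ge1$ and $\zeta=\|Z\|_{op}$. Since $\Theta$ has rank at most $H$, we have $\|QW\|_{op}\le\zeta$. The identities $Q\Theta=QW-QZ$ and $QW\Theta^T=QW(QW-Z)^T$ give, for $k\le r$,
$$Q_{kk}\le4\zeta^2/\xi_k,\qquad\|QWe_k\|^2\le4\zeta^4/\xi_k.\tag{27}$$
In particular, $\nu_k\le4E\zeta^4/\xi_r$.

Put $\omega=\mathrm{tr}(\Theta^TQW)$, so that $E\omega=\sum_k\xi_kt_k$. Eq.(27) gives $|\omega|\le4r\zeta^3/\sqrt{\xi_r}$. The map $W\mapsto PW-QW$ reverses the last $j$ left singular vectors. It preserves the standard Gaussian law and changes the sign of $\omega$. Relative to that law, $W$ has density $pe^\omega$, where
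$$p=\exp\{\mathrm{tr}(\Theta^TPW)-\|\Theta\|^2/2\}$$
is unchanged by the map. Writing $E_0$ for the standard Gaussian expectation, we get
$$\sum_k\xi_kt_k=E_0[p\,\omega\sinh\omega]\le E_0[p\,\omega^2\cosh\omega]=E\omega^2\le16r^2E\zeta^6/\xi_r .$$

Let $Q_2$ be the lower right $n\times n$ block of $Q$. Eq.(9) gives $\tau(W)\ge\mathrm{tr}(Q_2DD^T)$. We have $0\preceq Q_2\preceq I$ and $\mathrm{tr}\,Q_2=j-\sum_{k\le r}Q_{kk}$. Enlarge $Q_2$ to a matrix of trace $j$ that is still at most $I$, and apply Ky Fan's minimum principle. Since $\|D\|_{op}\le\zeta$, this yields
$$\tau(W)\ge\sum_{i>H-r}\lambda_i(D)-\zeta^2\sum_{k\le r}Q_{kk}.$$
Thus $0\le F-\Phi\le4rE\zeta^4/\xi_r$.

By eqs.(13) and (14), both $|\mathcal E_k-M|$ and $|\mathcal E_0-b/m|$ are at most $K'/\xi_r$, where $K'$ depends only on $L$ and $M$. Since $\xi_r\ge\gamma_r/\|G^{-1}\|_{op}$, eq.(7) follows from eq.(4).

Finally, $G^{-1}=2I-G+(G-I)^2G^{-1}$, and finite eighth moments give $E\|G-I\|^4=O(N^{-2})$. By the Cauchy–Schwarz inequality, $E\,\mathrm{tr}\,G^{-1}=L+O(N^{-1})$. In the same way, $E\,\mathrm{tr}\,G_1^{-1}=r+O(N^{-1})$. Hence $\bar S=S_r+O(N^{-1})$. As $\gamma_r$ is proportional to $N$, eq.(8) follows. ∎

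## IV. NETWORKS WITH MANY OUTPUT UNITS

The assumption $M\le L$, also made in [1], cannot be removed from Theorem 1.

**Theorem 3.** *Let $H=r=1$. There exist $M>L\ge2$, a sample size, a target and an input distribution, satisfying all other assumptions of Section II.A, such that*
$$E_{gen}<\frac{\sigma^2}N(L+M-1).$$

*Proof.* Take independent input coordinates, with $x_2,\dots,x_L$ standard normal. Let $x_1$ have a symmetric sign, with $x_1^2=(N+1)/2$ with probability $1/N$ and $x_1^2=1/2$ otherwise. Then $\Sigma=I$. For $g=G_{11}$, the variable $2g-1$ is binomial with parameters $(N,1/N)$.

Choose a target depending only on $x_1$, with $\gamma_1=\sqrt{LM}$. Then $\xi_1=g\sqrt{LM}$ and $\rho_1=1/g$. Block inversion of $G$ and the inverse Wishart mean give, for $N>L+1$,
$$E[\rho_0\mid g]=(L-1)\frac{N+1/g}{N-L-1}.$$
The matrix $PW-\Theta$ has rank at most two, so $\|PW-\Theta\|^2\le8\|Z\|_{op}^2$. This bounds the errors uniformly in $g$, and eq.(4) gives
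$$\lim_{N\to\infty}\frac N{\sigma^2}E_{gen}=E\big[\mathcal E_1/g+(L-1)\mathcal E_0\big],\tag{28}$$
where $2g-1$ is now Poisson with mean one.

Let $v_1$ be the first coordinate of the leading right singular vector of $W$, and write $\lambda_1=\lambda_1(W)$. Given $g$,
$$\mathcal E_1\le E\big(\sqrt{\lambda_1}\,|v_1|+\sqrt{\xi_1}\big)^2,\qquad(L-1)\mathcal E_0=E[\lambda_1(1-v_1^2)].$$
Put $\bar g=\max(g,1)$. As $L,M\to\infty$ with $L/M\to c\in(0,1)$, the results of [4, Section 3.1] give the almost sure limits
$$\frac{\lambda_1}M\to(1+\bar g\sqrt c)\Big(1+\frac{\sqrt c}{\bar g}\Big),\qquad v_1^2\to\frac{\bar g^2-1}{\bar g(\bar g+\sqrt c)}.$$
Also $\xi_1/M\to g\sqrt c$. All moments of $\|Z\|_{op}/\sqrt M$ stay bounded, so the conditional expectations converge.

Divide eq.(28) by $M$, take the upper limit in $L$ and $M$, and then let $c\to0$. The uniform bound in $g$ allows Fatou's lemma, and the result is at most
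$$1-E\big[(1-\bar g^{-2})(1-\bar g^{-1})\big].$$
This is less than one, because $\Pr(g>1)>0$. Choosing $c$ small, then $L$ and $M$ large, and then $N$ large, we obtain $NE_{gen}/\sigma^2<M<L+M-1$. ∎

## V. CONCLUDING REMARKS

For an LNN with $H<M\le L\le N$, isotropic Gaussian noise and nondegenerate inputs with finite second moments, counting parameters underestimates the generalization error of the MLE at every realizable target. The asymptotic formula of [1], [2] is a lower bound as well, and small nonzero singular values add an explicit amount to it. The proof of Theorem 1 uses the inputs only through their independence from the noise, the invertibility of $G$, and $EG=I$. It therefore covers dependent inputs with these properties.

We do not claim that the factor $1/16$ is optimal, and we have not determined the largest ratio $M/L$ for which eq.(6) always holds. It also remains to be seen whether a comparable bound holds for nonlinear activation functions.
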